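\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rel}[2]{\overset{\scriptscriptstyle(#1)}{#2}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\cS}{\check{\mathbf{S}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbbm{1}}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Source-Channel Coding of Multimodal Sources\\
with Perfect Secrecy for Overlapping Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider transmission of a memoryless multimodal source over a wiretap channel with a secret key, when each subset of modalities in a given family must be exactly independent of the eavesdropper's observation. The subsets may overlap and may contain modalities that the encoder does not observe. For finite alphabets, we give a single-letter characterisation of the tradeoff between transmission rate, key rate, distortion, and per-letter perception, under a linear independence condition on the eavesdropper's channel and on the posteriors of the protected subsets. The condition holds for all observed subsets and for all deterministic or binary-input eavesdropper channels, and the main channel is arbitrary. Without the condition we obtain only an inner bound. For Gaussian sources with quadratic distortion and Gaussian MIMO wiretap channels, we determine the rate-key-distortion region with no such condition. In both cases, the key needed by the most demanding subset protects all the others. The proofs rest on a functional representation theorem for several variables at once: for i.i.d.\ copies of a finite-valued $V$ and of $F_1,\dots,F_M$, the infimum of $H(V^k|U)$ over all $U$ exactly independent of each $F_i^k$ is $k\max_i I(V;F_i)+o(k)$. For $M\ge2$, the corresponding one-shot statement is false.
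\end{abstract}

\section{Introduction}
A semantic source has several correlated modalities, and the transmitter may see only some of them \cite{liu2022}. Since one modality can disclose another, secrecy for such a source is naturally required of subsets of modalities. Kozlov, Mirmohseni, and Tafazolli \cite{kozlov2026}, continuing Yamamoto's work on cipher systems \cite{yamamoto1994,yamamoto1997}, formulated joint source-channel coding with an equivocation constraint for every subset and solved it for less noisy wiretap channels. In their region the key is not divided among the subsets. Its full rate counts towards each of them.

Equivocation is normalised by the blocklength $k$, so even its largest value allows $o(k)$ bits to leak, for instance the whole of any one sample. Shannon's perfect secrecy \cite{shannon1949} allows no leakage at all. It is therefore natural to ask whether one key can still be shared among many overlapping subsets when each must be hidden perfectly. A random code does not settle the question. Its small leakage about one subset can be removed by adjusting the encoder, but the adjustment creates leakage about the others.

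Weak secrecy can often be strengthened to vanishing unnormalised leakage \cite{maurer2000}, including for several messages that mask one another \cite{kobayashi2013}. For wireline networks it can be strengthened to perfect secrecy if the code is linear \cite{mojahedian2016}. Exact independence from \emph{one} variable seen by the encoder is provided by the strong functional representation lemma of Li and El Gamal \cite{li2018}, and functional representations underlie zero-leakage compression \cite{shkel2021,zamani2023}. The work on perfect privacy \cite{calmon2015,rassouli2021} shows that exact independence from a hidden variable is governed by the null space of its posterior matrix, and we use that criterion in our converse. Rassouli, Rosas, and G\"und\"uz \cite{rassouli2020} impose several independence constraints on one dataset and reduce the design to a linear program. Recently, Kapre \cite{kapre2026} used Tverberg's theorem to equalise many marginals exactly in secret sharing. There the dealer chooses the joint distribution, whereas a source comes with a prescribed one. To our knowledge, the optimal key rate for lossy coding with perfect secrecy of overlapping subsets has not been determined, even for a noiseless channel.

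In this paper, we determine it for finite alphabets under a linear independence condition (Corollary~\ref{cor:region}), and for Gaussian sources and channels under quadratic distortion (Theorem~\ref{thm:gauss}). Neither result requires the wiretap channel to be less noisy. The main step is Theorem~\ref{thm:rep}, an asymptotic functional representation theorem with any fixed number of independence constraints. It is proved by coding a fixed number of blocks together and cancelling the residual leakages of all subsets through one polynomial division. Some use of repetition is necessary, since Proposition~\ref{prop:oneshot} rules out a one-shot version.

\section{Problem Statement}
\label{sec:problem}
\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $[x]^+=\max\{x,0\}$. Logarithms are binary, and $H_b$ is the binary entropy function. The source is $\bS=(S_1,\dots,S_m)$, and $\bS_A=(S_i)_{i\in A}$. A superscript gives the length of a sequence, and $S_{i,j}$ is sample $j$ of modality $i$. Independence is denoted by $\perp$, the length of a binary string $U$ by $|U|$, and the positive semidefinite order by $\preceq$. We abbreviate random variable to r.v.\ and data processing inequality to DPI.

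\subsection{Problem Statement}
\label{subsec:problem}
We use the system of \cite{kozlov2026} and change the secrecy criterion. The source $\bS^k$ is i.i.d., and the encoder observes $\bS_E^k$ for a non-empty $E\subseteq[m]$. The wiretap channel $p_{YZ|X}$ is memoryless, with $Y^n$ at the receiver and $Z^n$ at the eavesdropper. The encoder and the receiver share a key $K$, uniform on a finite set $\mathcal K$ and independent of the source. All alphabets are finite, except in Subsections~\ref{subsec:rep} and~\ref{subsec:gauss} and the corresponding proofs. We discard values of $\bS_E$ of probability zero.

Modality $i$ has a distortion measure $d_i\ge0$, averaged over letters, and a real-valued perception measure $\phi_i$ that is convex and continuous in its second argument. A non-empty family $\cA$ of subsets of $[m]$ lists what must be protected.

\begin{definition}[Code]
An $(n,k)$ code is a stochastic map $(\bS_E^k,K)\mapsto X^n$ together with a stochastic map $(Y^n,K)\mapsto\hS^k$. Each map uses only private randomness.
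\end{definition}

\begin{definition}[Achievable Tuple]\label{def:ach}
A tuple $(r,R_k,\bD,\bP)$ is achievable if, for every $\epsilon>0$ and all large $k$, some $(n,k)$ code has $n\le k(r+\epsilon)$, $\log|\mathcal K|\le k(R_k+\epsilon)$, and
\begin{align}
&\EX d_i(S_i^k,\hat S_i^k)\le D_i+\epsilon, && i\in[m],\label{eq:dist}\\
&\max_{j\in[k]}\phi_i(p_{S_i},p_{\hat S_{i,j}})\le P_i+\epsilon, && i\in[m],\label{eq:perc}\\
&I(\bS_A^k;Z^n)=0, && A\in\cA.\label{eq:perfect}
\end{align}
\end{definition}

The rates are allowed a slack of $\epsilon$, but \eqref{eq:perfect} has none. Let $\mathcal P(\bD,\bP)$ be the set of test channels $p_{\hS|\bS_E}$ for which, under $p_{\bS}p_{\hS|\bS_E}$, we have $\EX d_i(S_i,\hat S_i)\le D_i$ and $\phi_i(p_{S_i},p_{\hat S_i})\le P_i$ for all $i$.

\begin{definition}[Core and Completeness]\label{def:core}
Two inputs of a stochastic matrix are equivalent if they have the same row. The \emph{core} of an input is its equivalence class. The matrix is \emph{complete} if its distinct rows are linearly independent. We write $F_A$ for the core of $\bS_E$ under $p_{\bS_A|\bS_E}$, and $G$ for the core of $X$ under $p_{Z|X}$.
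\end{definition}

These are the statistical notions of minimal sufficiency and completeness. A matrix is complete if it is deterministic, has full row rank, or has at most two distinct rows. In particular, if $A\subseteq E$, then $p_{\bS_A|\bS_E}$ is complete and $F_A=\bS_A$.

\subsection{Simultaneous Functional Representation}
\label{subsec:rep}
We isolate the following source coding problem. Let $T$ be a r.v.\ on a standard Borel space. Let $V=v(T)$ take values in a finite set $\mathcal V$, and let $F_i=f_i(T)$, $i\in[M]$, be arbitrary measurable functions, called \emph{views}. An encoder sees i.i.d.\ samples $T^k$ and describes $V^k$ by a public string $U$ and a private string $J$. The public string must be independent of each view sequence, and the private string should be short. We set
\begin{equation}
\Gamma_k\doteq\inf\{H(V^k|U): U\perp F_i^k\ \text{for every } i\in[M]\},
\end{equation}
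where $U$ ranges over all r.v.s jointly distributed with $T^k$.

\section{Main Results}
\label{sec:results}
\subsection{Simultaneous Functional Representation}
\begin{theorem}[Representation]\label{thm:rep}
Let $\rho\doteq\max_{i\in[M]}I(V;F_i)$. For every $\delta>0$ and all large $k$, there is a stochastic map from $T^k$ to a pair $(U,J)$ of fixed-length binary strings such that
\begin{enumerate}
\item $U$ is uniform and $U\perp F_i^k$ for every $i\in[M]$;
\item $|U|\le k(H(V)-\rho)$ and $|J|\le k(\rho+\delta)$;
\item $V^k$ can be decoded from $(U,J)$ with error probability at most $\delta$.
\end{enumerate}
Moreover, $\lim_{k\to\infty}\Gamma_k/k=\rho$.
\end{theorem}

For $M=1$, the limit follows from \cite{li2018}, which gives $\Gamma_1\le\rho+\log(\rho+1)+4$. With two views, $\Gamma_1$ admits no bound in terms of $\rho$.

\begin{proposition}\label{prop:oneshot}
For every integer $b\ge2$ and every $\epsilon>0$, there are finite r.v.s $V,F_1,F_2$ with $\rho\le\epsilon$ and $\Gamma_1=H(V)=\log b$.
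\end{proposition}

The proofs are in Subsections~\ref{subsec:rep-proof} and~\ref{subsec:oneshot-proof}.

\begin{remark}
Take $T=V=\bS$, let the views be $\bS_A$, $A\in\cA$, and encrypt $J$ with a one-time pad. Then a fully observed source can be sent at rate $H(\bS)$, with vanishing error probability and perfect secrecy of every $A\in\cA$, using a key of rate $\max_{A\in\cA}H(\bS_A)$. This is Shannon's key rate for the largest single secret.
\end{remark}

\subsection{Outer and Inner Bounds}
\begin{theorem}[Outer Bound]\label{thm:outer}
Suppose that $p_{Z|X}$ and all $p_{\bS_A|\bS_E}$, $A\in\cA$, are complete. If $(r,R_k,\bD,\bP)$ is achievable, then there are $p_{\hS|\bS_E}\in\mathcal P(\bD,\bP)$ and $p_X$ such that
\begin{align}
I(\bS_E;\hS)&\le rI(X;Y),\label{eq:rate}\\
\max_{A\in\cA}I(F_A;\hS)&\le R_k+rI(X;Y|G).\label{eq:key}
\end{align}
\end{theorem}

\begin{theorem}[Inner Bound]\label{thm:inner}
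For every finite source and wiretap channel, $(r,R_k,\bD,\bP)$ is achievable if \eqref{eq:rate} and \eqref{eq:key} hold for some $p_{\hS|\bS_E}\in\mathcal P(\bD,\bP)$ and some $p_X$.
\end{theorem}

These are proved in Subsections~\ref{subsec:outer-proof} and~\ref{subsec:inner-proof}.

\begin{corollary}\label{cor:region}
If $p_{Z|X}$ and all $p_{\bS_A|\bS_E}$, $A\in\cA$, are complete, then \eqref{eq:rate} and \eqref{eq:key} characterise the achievable tuples, for every main channel $p_{Y|X}$.
\end{corollary}

\begin{remark}\label{rem:weak}
Suppose that every $A\in\cA$ lies in $E$ and that $Z$ is a function of $X$. Then $F_A=\bS_A$ and $G=Z$, and the proof of Theorem~\ref{thm:outer} remains valid if \eqref{eq:perfect} is relaxed to $I(\bS_A^k;Z^n)\le k\epsilon$. Hence perfect and weak secrecy have the same region, however the subsets overlap.
\end{remark}

\begin{remark}
Noise can separate the two criteria. Let $S_2$ be an observed uniform bit, reproduced with Hamming distortion $D\le\frac12$. Let the protected modality $S_1$ be hidden and differ from $S_2$ independently with probability $p_0<\frac12$. Take binary symmetric channels with crossover probabilities $p_Y\le p_Z<\frac12$, and assume $1-H_b(D)\le r(1-H_b(p_Y))$. By \cite{kozlov2026}, weak secrecy needs the key rate
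\[
\bigl[1-H_b(D+p_0-2Dp_0)-r(H_b(p_Z)-H_b(p_Y))\bigr]^+.
\]
Here $F_{\{1\}}=S_2$ and $G=X$, so perfect secrecy needs $1-H_b(D)$.
\end{remark}

\begin{remark}
Without completeness, Theorem~\ref{thm:inner} can be loose, and we do not determine the region. Let $S_2$ be observed and uniform on $\{\pm1,\pm2\}$, and let $S_1$ be a hidden bit with $\Pr(S_1=1|S_2=t)=\frac12+\frac t4$. To send $S_2$ losslessly over a public noiseless channel and protect $S_1$, \eqref{eq:key} asks for two key bits. One suffices, because the magnitude of $S_2$ is independent of $S_1$.
\end{remark}

Condition \eqref{eq:key} keeps the three sources of secrecy identified in \cite{kozlov2026}, namely compression, the key, and the channel. Under completeness, exact independence changes them in one way: the protected subset and the eavesdropper's output are replaced by their cores.

\subsection{Gaussian Sources and Channels}
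\label{subsec:gauss}
Let the modalities be jointly Gaussian zero-mean vectors, and let $\bS_E$ have covariance $\Sigma\succ0$. Write $\EX[S_i|\bS_E]=B_i\bS_E$ and $e_i=\EX\|S_i-B_i\bS_E\|^2$. For $A\in\cA$, let the rows of $B_A$ be a basis of the span of the rows of $B_i$, $i\in A$. The determinant of an empty matrix is $1$. The channel is
\[
Y=H_YX+N_Y,\qquad Z=H_ZX+N_Z,
\]
where $N_Y\sim\mathcal N(0,I)$ and $N_Z$ is Gaussian. In Definition~\ref{def:ach}, we take $d_i(s,\hat s)=\|s-\hat s\|^2$, omit \eqref{eq:perc}, and add the power constraint $\frac1n\sum_t\EX\|X_t\|^2\le\Pi+\epsilon$.

\begin{theorem}[Gaussian Region]\label{thm:gauss}
For every such source, channel, and family $\cA$, the tuple $(r,R_k,\bD)$ is achievable if and only if there are matrices $0\prec\Lambda\preceq\Sigma$ and $0\preceq Q_1\preceq Q$, with $\tr Q\le\Pi$ and $H_ZQ_1=0$, such that for all $i\in[m]$ and $A\in\cA$,
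\begin{align}
e_i+\tr(B_i\Lambda B_i^{\top})&\le D_i,\label{eq:g-dist}\\
\frac12\log\frac{\det\Sigma}{\det\Lambda}&\le r\,C(Q),\label{eq:g-rate}\\
\frac12\log\frac{\det(B_A\Sigma B_A^{\top})}{\det(B_A\Lambda B_A^{\top})}&\le R_k+r\,C(Q_1),\label{eq:g-key}
\end{align}
where $C(Q)\doteq\frac12\log\det(I+H_YQH_Y^{\top})$.
\end{theorem}

The proof is in Subsection~\ref{subsec:gauss-proof}. For fixed $r$, these constraints are convex, so the least key rate is the value of a convex program.

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:rep}}
\label{subsec:rep-proof}
\subsubsection{Converse}
If $U\perp F_i^k$, then
\[
H(V^k|U)\ge I(V^k;F_i^k|U)=I(V^k,U;F_i^k)\ge kI(V;F_i).
\]
Thus $\Gamma_k\ge k\rho$. Items 1--3 and Fano's inequality give $\Gamma_k\le k(\rho+\delta)+1+k\delta\log|\mathcal V|$, so it remains to prove these items.

\subsubsection{A completion lemma}
In the next lemma, $\alpha$ is the density of a code that leaves a deficit $\beta_i$ in view $i$. No single correction of one block need fill all the deficits. The lemma corrects $N$ blocks jointly, so that each view is left with only low-order dependence.

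\begin{lemma}\label{lem:complete}
For integers $N>M\ge1$, there is a constant $c=c(M,N)$ with the following property. Let $(\Omega,\mu)$ be a probability space with measurable maps $\pi_1,\dots,\pi_M$. Let $\alpha\ge0$ be bounded, let $0\le\beta_i\le1$, and suppose that $\EX_\mu[\alpha+\beta_i\,|\,\pi_i]=1$ for all $i$. Then there is a function $\Phi$ on $\Omega^N$ such that
\begin{multline}
0\le\Phi(\omega^N)-\prod_{j=1}^N\alpha(\omega_j)\\
\le c\sum_{i=1}^M\sum_{j=1}^N\beta_i(\omega_j)\prod_{l\ne j}(1+\alpha(\omega_l)),
\label{eq:sandwich}
\end{multline}
and, for every $i$, the conditional expectation
\[
\EX_i\Phi\doteq\EX_{\mu^N}[\Phi\,|\,\pi_i(\omega_1),\dots,\pi_i(\omega_N)]
\]
is a finite sum of functions, each depending on at most $M$ of the variables $\pi_i(\omega_j)$.
\end{lemma}

\begin{IEEEproof}
For bounded functions $g_1,\dots,g_d$ on $\Omega$, $d\le N$, let $\langle g_1,\dots,g_d\rangle$ be the average of $g_1(\omega_{j_1})\cdots g_d(\omega_{j_d})$ over all tuples of \emph{distinct} indices in $[N]$. This expression is symmetric and multilinear. For $d<N$, it is unchanged by appending the constant function $1$.

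Introduce indeterminates $\mathsf a,\mathsf b_1,\dots,\mathsf b_M$. For a monomial of degree at most $N$, define $\langle\cdot\rangle$ by listing its factors with multiplicity, with $\alpha$ for $\mathsf a$ and $\beta_i$ for $\mathsf b_i$. Extend $\langle\cdot\rangle$ linearly to polynomials of total degree at most $N$. For every polynomial $\mathsf P$ of degree at most $N-1$,
\begin{equation}
\EX_i\langle(\mathsf a+\mathsf b_i-1)\mathsf P\rangle=0.
\label{eq:kill}
\end{equation}
Indeed, for a monomial $\mathsf P$ with factors $g_1,\dots,g_d$, the bracket equals $\langle\alpha+\beta_i-1,g_1,\dots,g_d\rangle$. Each of its terms is a product of functions of different coordinates. Its conditional expectation factorises, and the first factor is zero.

Now divide $\mathsf a^N$, as a polynomial in $\mathsf a$, by the product of all the linear forms in \eqref{eq:kill}:
\begin{equation}
\mathsf a^N=\mathsf P\prod_{i=1}^M(\mathsf a+\mathsf b_i-1)+\mathsf R_0+\mathsf R_1.
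\label{eq:division}
\end{equation}
The remainder $\mathsf R_0+\mathsf R_1$ has degree at most $M-1$ in $\mathsf a$. We split it so that $\mathsf R_0$ contains no $\mathsf b_i$, while every monomial of $\mathsf R_1$ contains some $\mathsf b_i$. Each step of the division replaces $\mathsf a^M$ by a polynomial of total degree at most $M$. Hence $\deg\mathsf P\le N-M$ and $\deg\mathsf R_1\le N$.

Form $\mathsf R_2$ from $\mathsf R_1$ as follows. In each term, replace the coefficient by its absolute value, keep the power of $\mathsf a$, and keep just one of the factors $\mathsf b_i$. Then $\deg\mathsf R_2\le M$. Since $\alpha\ge0$ and $0\le\beta_i\le1$, deleting a factor $\mathsf b_i$ cannot decrease the bracket of a monomial. Hence $|\langle\mathsf R_1\rangle|\le\langle\mathsf R_2\rangle$ pointwise. Define
\[
\Phi\doteq\langle\mathsf a^N-\mathsf R_1+\mathsf R_2\rangle.
\]
We have $\langle\mathsf a^N\rangle=\prod_j\alpha(\omega_j)$ and $0\le\langle\mathsf R_2-\mathsf R_1\rangle\le2\langle\mathsf R_2\rangle$. Also,
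\[
\langle\mathsf a^s\mathsf b_i\rangle\le\textstyle\sum_j\beta_i(\omega_j)\prod_{l\ne j}(1+\alpha(\omega_l)).
\]
This proves \eqref{eq:sandwich}, with $c$ twice the sum of the absolute values of the coefficients of $\mathsf R_1$. Finally, \eqref{eq:kill} and \eqref{eq:division} give $\EX_i\Phi=\EX_i\langle\mathsf R_0+\mathsf R_2\rangle$ for every $i$. As $\mathsf R_0+\mathsf R_2$ has degree at most $M$, each term involves at most $M$ coordinates.
\end{IEEEproof}

\subsubsection{One block}
Let $\sigma\doteq H(V)-\rho=\min_iH(V|F_i)$. If $\sigma=0$, take $U$ empty and let $J$ be an ordinary source code. Otherwise, fix $\eta\in(0,\sigma/3)$ and an integer $N>M$, and put $L=\lceil k/N\rceil$. The encoder extends $T^k$ to $N$ blocks of length $L$ with samples that it generates privately. Below, $t$, $v$, and $f$ denote blocks of length $L$, and $v(\cdot)$ and $f_i(\cdot)$ act letter by letter. Statements about all $t$ or $f$ hold outside a null set.

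Let $q=2^{\lfloor L(\sigma-2\eta)\rfloor}$ and $\kappa=\lceil\log|\mathcal V|\rceil$, and take $k$ so large that $q\ge N$ and $L\ge N$. Embed $\mathcal V^L$ in $\mathbb F_{2^{\kappa L}}$. For $\theta\in\Theta\doteq\mathbb F_{2^{\kappa L}}^3$, let $\psi_\theta(v)$ be the image of $\theta_0+\theta_1v+\theta_2v^2$ under a fixed $\mathbb F_2$-linear surjection onto $\mathbb F_q$. For uniform $\theta$, the values of $\psi_\theta$ at any three distinct points are independent and uniform. We write $\EX_\theta$ for the average over $\Theta$.

Let $\mathcal C=\{v:p(v)\ge2^{-L(H(V)+\eta)}\}$. Let $\mathcal B$ consist of the blocks $t$ with $v(t)\in\mathcal C$ and
\[
p(v(t)|f_i(t))\le2^{-L(\sigma-\eta)}\quad\text{for all }i\in[M].
\]
By the law of large numbers, $\Pr(T^L\in\mathcal B)\to1$.

Let $\Omega$ be the set of pairs $(u,t)$ with $u\in\mathbb F_q$. Under $\mu$, let $u$ be uniform and independent of $t\sim p_T^L$. Put $\pi_i(u,t)=(u,f_i(t))$. A bar will denote the average of a function over $u$. Define
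\[
w_\theta(u,t)=\begin{cases}q\,\ind\{u=\psi_\theta(v(t))\},&t\in\mathcal B,\\ 1,&t\notin\mathcal B.\end{cases}
\]
This is the density of the encoder that hashes typical blocks and outputs a uniform symbol otherwise. Let $\lambda_{\theta,i}=\EX_\mu[w_\theta|\pi_i]$. A second-moment calculation of the kind used in privacy amplification \cite{bennett1995}, given in the Appendix, shows that for every $t$,
\begin{equation}
\EX_\theta\frac1q\sum_u w_\theta(u,t)\,|\lambda_{\theta,i}(u,f_i(t))-1|\le2^{1-L\eta/2}.
\label{eq:hash}
\end{equation}
We now trim the excess in all the views, setting
\[
\alpha_\theta=\frac{w_\theta}{\max\{1,\lambda_{\theta,1},\dots,\lambda_{\theta,M}\}},\quad
\beta_{\theta,i}=1-\EX_\mu[\alpha_\theta|\pi_i].
\]
Since $\alpha_\theta\le w_\theta/\max\{1,\lambda_{\theta,i}\}$, we have $0\le\beta_{\theta,i}\le1$, so Lemma~\ref{lem:complete} applies. Moreover, $\bar\alpha_\theta\le\bar w_\theta=1$. With $\gamma\doteq M2^{1-L\eta/2}$, for every $t$,
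\begin{equation}
\EX_\theta[1-\bar\alpha_\theta(t)]\rel{a}{\le}\gamma,\qquad
\EX_\theta\bar\beta_{\theta,i}(t)\rel{b}{\le}\gamma,
\label{eq:small}
\end{equation}
where (a) follows from $w_\theta-\alpha_\theta\le w_\theta\sum_i|\lambda_{\theta,i}-1|$ and \eqref{eq:hash}; and (b) follows from (a) and
\[
\bar\beta_{\theta,i}(t)=\EX[1-\bar\alpha_\theta(T^L)\,|\,F_i^L=f_i(t)].
\]

\subsubsection{Encoder}
Let $\Phi_\theta$ be the function given by Lemma~\ref{lem:complete}. Averaging \eqref{eq:sandwich} over $u^N$ and $\theta$, and using \eqref{eq:small} and $\bar\alpha_\theta\le1$, gives for every $t^N=(t_1,\dots,t_N)$
\[
\EX_\theta\,q^{-N}\sum_{u^N}\Phi_\theta(u^N,t^N)\le1+\gamma',
\]
where $\gamma'\doteq c\,2^{N-1}MN\gamma$. As $N$ is fixed, $\gamma'\to0$. Because this bound is pointwise in $t^N$, the following rule is a valid encoder for the given source. On input $t^N$, select $(\theta,u^N)$ with probability
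\begin{equation}
\frac{\Phi_\theta(u^N,t^N)}{(1+\gamma')\,|\Theta|\,q^N},
\label{eq:encoder}
\end{equation}
and declare failure with the remaining probability.

Let $\mathsf H$ be an $(N-M)\times N$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes, so that any $N-M$ of its columns are linearly independent. If there is no failure, set $U=\mathsf Hu^N$, as in coset coding \cite{ozarow1984}. Let $J$ consist of $\theta$, the symbols $u_1,\dots,u_M$, and, for each $j\in[N]$, the position of $v(t_j)$ in the list
\[
\{v\in\mathcal C:\psi_\theta(v)=u_j\}.
\]
Each position is written with $\lceil L(\rho+4\eta)\rceil$ bits, and is arbitrary if it is undefined or too large. On failure, draw $U$ uniformly with fresh randomness and let $J$ be constant.

\subsubsection{Exact independence}
Fix $i$, and condition on the $N$ blocks $f^N$ of view $i$. By \eqref{eq:encoder}, the probability of no failure and $U=s$ equals
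\[
\frac{1}{(1+\gamma')|\Theta|q^N}\sum_\theta\ \sum_{u^N:\,\mathsf Hu^N=s}(\EX_i\Phi_\theta)(u^N,f^N).
\]
By Lemma~\ref{lem:complete}, $\EX_i\Phi_\theta$ is a sum of terms that each involve at most $M$ coordinates of $u^N$. Every assignment of $M$ given coordinates extends to exactly one solution of $\mathsf Hu^N=s$. The inner sum therefore does not depend on $s$. Since $U$ is also uniform on failure, it is uniform given $f^N$. This proves item 1.

\subsubsection{Reliability and lengths}
The decoder obtains $u^N$ from $U$ and $u_1,\dots,u_M$, and reads each $v(t_j)$ from its list. Consider the idealised law $\mathsf Q$ under which $\theta$ is uniform and, given $\theta$, the pairs $(u_j,t_j)$ are i.i.d.\ with density $w_\theta$. Under $\mathsf Q$, a block in $\mathcal B$ appears in its list, and the expected number of other entries is at most $|\mathcal C|/q\le2^{L(\rho+3\eta)+1}$. By Markov's inequality,
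\[
\mathsf Q(\text{error})\le N\bigl(\Pr(T^L\notin\mathcal B)+2^{1-L\eta}\bigr)\to0.
\]
Replacing each $w_\theta$ by $\alpha_\theta$ gives a measure that is at most $\mathsf Q$ and has mass at least $1-N\gamma$, by \eqref{eq:small}. By \eqref{eq:sandwich} and \eqref{eq:encoder}, the true law dominates this measure divided by $1+\gamma'$. Hence decoding is correct with probability at least
\[
\frac{1-N\gamma-\mathsf Q(\text{error})}{1+\gamma'}\to1.
\]
Finally, $|U|=(N-M)\log q\le(N-1)L\sigma\le k\sigma$, and
\[
\limsup_{k\to\infty}\frac{|J|}{k}\le\rho+4\eta+\frac{(M+3)\kappa}{N}.
\]
Choosing $\eta$ small and $N$ large proves items 2 and 3.

\subsection{Proof of Proposition~\ref{prop:oneshot}}
\label{subsec:oneshot-proof}
Let $V$ be uniform on $[b]$, and let $F_1$ be independent of $V$ and uniform on $[d]^b$. Put $F_2=F_1+\mathbf e_V$, where $\mathbf e_v$ is the $v$-th unit vector in $\mathbb Z^b$. Then $I(V;F_1)=0$. Given any value of $F_2$ in $\{2,\dots,d\}^b$, the r.v.\ $V$ is uniform. The other values have total probability at most $b/d$. Hence $I(V;F_2)\le(b/d)\log b\le\epsilon$ for large $d$.

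If $U\perp F_1$ and $U\perp F_2$, then $\EX[\mathbf e_V|U]=\EX F_2-\EX F_1$ is constant. This vector is the conditional distribution of $V$ given $U$. Thus $U\perp V$ and $\Gamma_1=\log b$.

\subsection{Proof of Theorem~\ref{thm:outer}}
\label{subsec:outer-proof}
Fix $\epsilon>0$ and a code as in Definition~\ref{def:ach}. Given $(\bS_E^k,X^n)$, the sequences $\bS_A^k$ and $Z^n$ are independent, and their laws depend only on $F_A^k$ and $G^n$, respectively. Consequently, $p_{\bS_A^kZ^n}-p_{\bS_A^k}p_{Z^n}$ is the image of $p_{F_A^kG^n}-p_{F_A^k}p_{G^n}$ under a Kronecker product of copies of $p_{\bS_A|F_A}$ and $p_{Z|G}$. By completeness each factor is injective, and so is their product. Thus \eqref{eq:perfect} implies
\begin{equation}
F_A^k\perp G^n,\qquad A\in\cA.
\label{eq:cores}
\end{equation}
Let $X$ be the channel input at an independent uniform time. Then
\begin{align}
I(F_A^k;Y^n,K)&\le I(F_A^k;G^n,K,Y^n)\nonumber\\
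&\rel{a}{=}I(F_A^k;K|G^n)+I(F_A^k;Y^n|G^n,K)\nonumber\\
&\rel{b}{\le}\log|\mathcal K|+I(X^n;Y^n|G^n)\nonumber\\
&\rel{c}{\le}\log|\mathcal K|+nI(X;Y|G),
\label{eq:key-chain}
\end{align}
where (a) uses \eqref{eq:cores}; (b) uses $(F_A^k,K)\to X^n\to Y^n$ and the fact that $G^n$ is a function of $X^n$; and (c) holds because the channel is memoryless and dropping the time index from the conditioning cannot decrease $I(X;Y|G)$. Since $K\perp\bS_E^k$, we also have
\begin{equation}
I(\bS_E^k;Y^n,K)\le I(X^n;Y^n)\le nI(X;Y).
\label{eq:rate-chain}
\end{equation}

Let $\tau$ be independent and uniform on $[k]$. As the source is i.i.d., DPI bounds the left sides of \eqref{eq:key-chain} and \eqref{eq:rate-chain} from below by $kI(F_{A,\tau};\hS_\tau)$ and $kI(\bS_{E,\tau};\hS_\tau)$. We have $\bS_\tau\to\bS_{E,\tau}\to\hS_\tau$. By \eqref{eq:dist}, \eqref{eq:perc}, and the convexity of $\phi_i$, the induced test channel lies in $\mathcal P(\bD+\epsilon,\bP+\epsilon)$. Divide by $k$, let $\epsilon\to0$, and take a subsequence along which this test channel and $p_X$ converge. The limit satisfies \eqref{eq:rate} and \eqref{eq:key} and lies in $\mathcal P(\bD,\bP)$, by continuity.

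For Remark~\ref{rem:weak}, step (a) acquires the additional term $I(F_A^k;G^n)=I(\bS_A^k;Z^n)\le k\epsilon$, which disappears in the limit.

\subsection{Proof of Theorem~\ref{thm:inner}}
\label{subsec:inner-proof}
\subsubsection{Compression}
We first reduce lossy coding to the setting of Theorem~\ref{thm:rep}. The source in the next lemma may be finite or Euclidean.

\begin{lemma}\label{lem:compress}
Let $p_{\hS|\bS_E}$ have a finite output alphabet and finite expected distortions, and let $F_A$, $A\in\cA$, be functions of $\bS_E$. For each $\ell$, there are a finite r.v.\ $\Xi\perp\bS^\ell$ and a function $\cS^\ell$ of $(\bS_E^\ell,\Xi)$ such that every letter $\cS_j$ has law $p_{\hS}$, $\EX d_i(S_i^\ell,\check S_i^\ell)=\EX d_i(S_i,\hat S_i)$ for all $i$, and $V\doteq(\Xi,\cS^\ell)$ satisfies
\begin{align*}
H(V)&\le\ell I(\bS_E;\hS)+O(\log\ell),\\
I(V;F_A^\ell)&\le\ell I(F_A;\hS)+O(\log\ell),\quad A\in\cA.
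\end{align*}
\end{lemma}

\begin{IEEEproof}
The strong functional representation lemma \cite[Theorem~1]{li2018} states that, for r.v.s $X',Y'$ on Polish spaces with $I\doteq I(X';Y')<\infty$, one can write $Y'$ as a function of $X'$ and some $\Xi\perp X'$ with $H(Y'|\Xi)\le I+\log(I+1)+4$. Apply it to $\ell$ uses of the test channel, take $\Xi$ independent of all of $\bS^\ell$, and call the output $\cS^\ell$. Then
\begin{align*}
I(\cS^\ell;F_A^\ell|\Xi)&=H(\cS^\ell|\Xi)-I(\cS^\ell;\bS_E^\ell|F_A^\ell,\Xi)\\
&\rel{a}{\le}H(\cS^\ell|\Xi)-\ell I(\hS;\bS_E|F_A)\\
&\le\ell I(F_A;\hS)+O(\log\ell),
\end{align*}
where (a) holds because $\Xi\perp\bS_E^\ell$, so that the subtracted term equals $I(\cS^\ell,\Xi;\bS_E^\ell|F_A^\ell)$.

The quantities $H(\cS^\ell|\Xi)$ and $I(\cS^\ell;F_A^\ell|\Xi)$, the expected distortions, and the letter marginals are $O(\ell)$ averages over $\Xi$. By Carath\'eodory's theorem, they are all preserved by a law for $\Xi$ with $O(\ell)$ atoms. Then $H(\Xi)=O(\log\ell)$ and $I(V;F_A^\ell)=I(\cS^\ell;F_A^\ell|\Xi)$, which proves the lemma.
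\end{IEEEproof}

Fix $\epsilon>0$ and distributions satisfying \eqref{eq:rate} and \eqref{eq:key}. If $I(X;Y)=0$, then $\hS\perp\bS_E$. In this case the encoder sends a constant and the decoder samples from $p_{\hS}$. Assume now that $I(X;Y)>0$, and fix
\[
0<\delta<\tfrac\epsilon2\min\{1,I(X;Y)\}.
\]
Take $\ell$ large, and apply Theorem~\ref{thm:rep} to $\lceil k/\ell\rceil$ copies of $T=(\bS_E^\ell,\Xi)$, with the r.v.\ $V$ of Lemma~\ref{lem:compress} and the views $F_A^\ell$. The encoder generates the copies of $\Xi$ and any missing source samples privately. For all large $k$, we obtain $(U,J)$ with $U\perp F_A^k$ for every $A\in\cA$ and
\begin{align}
|U|+|J|&\le k\bigl(rI(X;Y)+\delta\bigr),\label{eq:total}\\
|J|&\le k\bigl(R_k+rI(X;Y|G)+\delta\bigr).\label{eq:private}
\end{align}
The sequence $\cS^k$ can be decoded from $(U,J)$ with error probability at most $\delta$.

\subsubsection{Transmission}
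Let $n=\lfloor k(r+\epsilon)\rfloor$. Let $J_1$ be the first $\min\{|J|,\lfloor k(R_k+\epsilon)\rfloor\}$ bits of $J$, and let $J_2$ be the rest. With a key of length $|J_1|$, form
\[
W_0=(U,J_1\oplus K),\qquad W_1=J_2.
\]
By \eqref{eq:total}, the total rate per channel use is below $I(X;Y)$ by a fixed margin. By \eqref{eq:private}, $W_1$ is either empty or has a rate below $I(X;Y|G)$ by a fixed margin.

Use a superposition code \cite{elgamal2011} with cloud centres $g^n(W_0)$ drawn from $p_G$ and codewords $x^n(W_0,W_1)$ drawn from $p_{X|G}$. As checked in the Appendix, for large $k$ some such code has error probability at most $\delta$ under the actual law of $(W_0,W_1)$. The receiver recovers $(U,J)$ using $K$, and outputs its estimate of $\cS^k$.

\subsubsection{Secrecy and fidelity}
The string $J_1\oplus K$ is uniform and independent of $(U,F_A^k)$, so $W_0\perp F_A^k$. The letterwise core of the transmitted codeword is $g^n(W_0)$, whatever the value of $W_1$. Hence $F_A^k\to W_0\to Z^n$, and $F_A^k\perp Z^n$. Given $(\bS_E^k,Z^n)$, the law of $\bS_A^k$ depends only on $F_A^k$. Thus $\bS_A^k\to F_A^k\to Z^n$, and \eqref{eq:perfect} follows. This argument does not depend on successful decoding.

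The output equals $\cS^k$ with probability at least $1-2\delta$. Its distortion is therefore at most $D_i+2\delta\max d_i+o(1)$. Each letter has a law within total variation distance $2\delta$ of $p_{\hS}$. Since $\phi_i$ is continuous, \eqref{eq:dist} and \eqref{eq:perc} hold for small $\delta$.

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{subsec:gauss-proof}
Put $F_A=B_A\bS_E$ and $G=H_ZX$. The vector $F_A$ is in one-to-one correspondence with $F_A'\doteq\EX[\bS_A|\bS_E]$. We have $\bS_A=F_A'+N_A$, where $N_A$ is Gaussian and independent of $\bS_E$.

\subsubsection{Converse}
The noises $N_A^k$ and $N_Z^n$ are independent of each other and, jointly, of $(\bS_E^k,X^n)$. The characteristic function of $(\bS_A^k,Z^n)$ is therefore that of $(F_A'^{\,k},G^n)$ multiplied by those of the two noises. Gaussian characteristic functions have no zeros, so \eqref{eq:perfect} again implies \eqref{eq:cores}. Hence \eqref{eq:key-chain} and \eqref{eq:rate-chain} hold.

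Let $\Lambda$ be the average over $j\in[k]$ of the error covariance of $\EX[\bS_{E,j}|Y^n,K]$, so that $\Lambda\preceq\Sigma$. By orthogonality, the distortion of modality $i$ is at least $e_i+\tr(B_i\Lambda B_i^\top)$. The Gaussian maximum-entropy bound and the concavity of $\log\det$ give
\[
I(F_A^k;Y^n,K)\ge\frac k2\log\frac{\det(B_A\Sigma B_A^\top)}{\det(B_A\Lambda B_A^\top)},
\]
and likewise $I(\bS_E^k;Y^n,K)\ge\frac k2\log(\det\Sigma/\det\Lambda)$.

Let $Q=\EX[XX^\top]$. Let $\tilde X$ be the error of the best linear estimate of $X$ from $G$, and put $Q_1=\EX[\tilde X\tilde X^\top]$. Then $Q_1\preceq Q$. Also $H_Z\tilde X=0$ almost surely, so $H_ZQ_1=0$. The maximum-entropy bound gives $I(X;Y)\le C(Q)$ and
\[
I(X;Y|G)\le h(H_Y\tilde X+N_Y)-h(N_Y)\le C(Q_1).
\]
We obtain \eqref{eq:g-dist}--\eqref{eq:g-key} with slack that vanishes with $\epsilon$. The matrices are bounded, and the rate inequality keeps $\det\Lambda$ away from zero. A convergent subsequence as $\epsilon\to0$ finishes the converse.

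\subsubsection{Achievability}
Write $\bS_E=\tilde S+N_0$, with $\tilde S\sim\mathcal N(0,\Sigma-\Lambda)$ and $N_0\sim\mathcal N(0,\Lambda)$ independent, and with $\bS\to\bS_E\to\tilde S$. The left sides of \eqref{eq:g-rate} and \eqref{eq:g-key} are $I(\bS_E;\tilde S)$ and $I(F_A;\tilde S)$. Let $\hat S_i$ be $B_i$ times a finite quantisation of $\tilde S$, fine enough that the distortion is at most $D_i+\epsilon/2$ for all $i$. By DPI, quantisation increases neither mutual information.

Let $X=X_0+X_1$, with independent $X_0\sim\mathcal N(0,Q-Q_1)$ and $X_1\sim\mathcal N(0,Q_1)$. Then $I(X;Y)=C(Q)$, $I(X;Y|X_0)=C(Q_1)$, and $H_ZX=H_ZX_0$. Repeat Subsection~\ref{subsec:inner-proof} with $X_0$ as the cloud variable. Theorem~\ref{thm:rep} and Lemma~\ref{lem:compress} apply because the reconstruction alphabet is finite. The eavesdropper's output depends on the codeword only through $W_0$, so \eqref{eq:perfect} follows as before.

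The Appendix verifies the power constraint. The reconstructions are bounded and the source has finite fourth moments. By the Cauchy--Schwarz inequality, an error event of probability $2\delta$ therefore adds $O(\sqrt\delta)$ to the distortion, uniformly in $k$. Taking $\delta$ small completes the proof.

\appendices
\section{}
\subsection{Proof of the Hashing Bound \eqref{eq:hash}}
Fix $i$ and $t$, let $f=f_i(t)$, and define
\[
\nu(v)=\Pr(V^L=v,\ T^L\in\mathcal B\,|\,F_i^L=f).
\]
We have $\nu(v)\le p(v|f)$, and $\nu(v)=0$ whenever $p(v|f)>2^{-L(\sigma-\eta)}$. Hence $\sum_v\nu(v)\le1$ and $q\max_v\nu(v)\le2^{-L\eta}$. By the definition of $w_\theta$,
\[
\lambda_{\theta,i}(u,f)-1=\sum_v\nu(v)\bigl(q\,\ind\{\psi_\theta(v)=u\}-1\bigr).
\]
The left side of \eqref{eq:hash} is the mean absolute value of this sum when $\theta$ is uniform and $u$ has probability $w_\theta(u,t)/q$ given $\theta$.

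If $t\notin\mathcal B$, then $u$ is independent of $\theta$. Given $u$, the summands have mean zero and are pairwise independent. The mean absolute value is thus at most
\[
\bigl(q\textstyle\sum_v\nu(v)^2\bigr)^{1/2}\le2^{-L\eta/2}.
\]
If $t\in\mathcal B$, then $u=\psi_\theta(v(t))$. The summand with $v=v(t)$ is at most $2^{-L\eta}$. By three-wise independence, given $u$ the other summands have mean zero and are pairwise independent, so they contribute at most $2^{-L\eta/2}$. Both cases give \eqref{eq:hash}.

\subsection{Error Probability of the Superposition Code}
Let $X_0$ be the cloud variable, which is $G$ in the finite case. Draw the cloud centres independently with i.i.d.\ letters, and draw the codewords of each cloud conditionally independently from $p_{X|X_0}$. For a small $\zeta>0$, decode to the unique message pair whose codeword satisfies
\begin{align*}
\frac1n\sum_{t=1}^n\log\frac{p(y_t|x_t)}{p(y_t)}&>I(X;Y)-\zeta,\\
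\frac1n\sum_{t=1}^n\log\frac{p(y_t|x_t)}{p(y_t|x_{0,t})}&>I(X;Y|X_0)-\zeta.
\end{align*}
The transmitted codeword passes both tests with probability tending to one. By Markov's inequality, a codeword of another cloud passes the first test with probability at most $2^{-n(I(X;Y)-\zeta)}$. Another codeword of the same cloud passes the second with probability at most $2^{-n(I(X;Y|X_0)-\zeta)}$. The union bound vanishes at the rates used in Subsection~\ref{subsec:inner-proof}.

This bound is the same for every transmitted pair, so it holds for any message law. In the Gaussian case, $\EX\bigl|\frac1n\sum_t\|X_t\|^2-\tr Q\bigr|$ also vanishes over the ensemble, uniformly in the pair. One codebook therefore meets both the error bound and the power constraint.

\end{document}
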